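# THE GIBBS PHENOMENON IN SPECTRAL REGULARIZATION OF SEPARABLE BLUR

Claude

*Autonomous unpublished manuscript*

Blurred pictures are commonly restored by applying a filter function of the preconditioned convolution operator to the data. We ask whether such a method can avoid the Gibbs phenomenon, and at what price. The blur is assumed to be separable and finitely smoothing in $d\ge2$ variables, subject to a regularity condition, and the filters have uniformly bounded variation. For the indicator of a cube parallel to the axes, spectral cut-off, its Cesàro means of any order, and the methods of Tikhonov and Landweber all undershoot in the limit by at least one quarter of the jump. Averaging on a logarithmic scale with a smooth profile removes the phenomenon for all piecewise Lipschitz signals satisfying a cone condition if and only if the profile is $d$-monotone. In regression with compact supports and bounded errors, the least expected Hausdorff error that a nonrandom filter can achieve for the cube has exact order $\log\log n/\log n$. For $d=2$ the constant is also determined.

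**Key words:** Deconvolution, Spectral Regularization, Separable Blur, Gibbs Phenomenon, Hyperbolic Cross, Logarithmic Means, Hausdorff Metric.

**AMS subject classifications:** 62G08, 65J20, 42B08, 94A12.

## 1. Introduction

In image restoration the blur often acts on rows and columns separately, so that the spread function is a product $w(x)=w_1(x_1)\cdots w_d(x_d)$. Suppose that a picture $\theta$ with sharp edges is to be recovered from $n$ independent copies of $(Y,Z)$, where

$$Y=(w*\theta)(Z)+E,\tag{1.1}$$

$Z$ is a random design point and $E$ a measurement error. Chandrawansa, Ruymgaart and van Rooij [4] precondition with $w^*(x):=w(-x)$. This gives the equation

$$q=R\theta,\qquad R\theta:=w^**w*\theta,\tag{1.2}$$

in which $q$ has an unbiased estimator $\widehat q$. They invert $R$ on cubes in the frequency domain and take Cesàro means. The result is free of overshooting, and for finitely smoothing $w$ its graph approaches that of $\theta$ in the Hausdorff metric like a power of $n$.

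The cubes in this construction are unrelated to $R$. General regularization theory (Engl, et al. [7], Bissantz, et al. [2]) works instead with the estimators

$$\widehat\theta=g(R)\widehat q,\tag{1.3}$$

where $g(\lambda)$ is a bounded substitute for $1/\lambda$. Could the Gibbs phenomenon have been controlled within this framework, for instance by taking Cesàro means of the spectral cut-off of $R$ itself? If so, how fast can the graphs converge?

**Example:** The running example of [4] has $d=2$, $\theta=1_{[-1,1]^2}$, and

$$w(x,y)=\varphi(x)\varphi(y),\qquad \varphi(x)=(1-|x|)^+\cos x.\tag{1.4}$$

Here the answer is as follows. For each classical filter, including the Cesàro means of the cut-off, the infimum of $\mathbb E\widehat\theta$ is at most $-\frac14+o(1)$. Filters without this defect do exist. However, among all nonrandom $g$ for which $\lambda g(\lambda)$ has total variation at most a fixed $V\geq1$, the least expected Hausdorff error is

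$$\Big(\frac54+o(1)\Big)\frac{\log\log n}{\log n}.\tag{1.5}$$

This holds even though $g$ may be chosen with knowledge of the picture. No such filter attains a power of $n$.

Several lines of earlier work are related. The Gibbs phenomenon for double Fourier series is treated by Ustina [14] and, at corners, by Helmberg [8]. In one variable, Mann and Newman [10] characterize the Hausdorff summation methods without Gibbs phenomenon by a positivity condition. Approximation of graphs by positive operators is developed in Sendov [13]. In inverse problems, Alaifari, et al. [1] observe that the Tikhonov inverse need not be bounded into $L^\infty$, and Carøe, et al. [3] report that filters between Tikhonov and cut-off reduce the oscillations near jumps.

For separable blur the spectral sets of $R$ are essentially hyperbolic crosses. The closest results known to us say that hyperbolic partial sums have growing Lebesgue constants (see Liflyand and Podkorytov [9]), and that hyperbolic crosses admit no uniformly bounded de la Vallée Poussin kernels (Temlyakov; see [6]). Those results concern operator norms. Our lower bounds concern one fixed picture, and the bound behind Equation (1.5) also covers methods whose Lebesgue constants are bounded.

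We proceed as follows. Section 2 represents a filter as an average of spectral cut-offs. In Section 3 we examine the cut-off near a corner. This yields the undershoot of $\frac14$ (Theorem 1), and an identity showing that every filter prolongs the edges past the corner: the artifact can be spread over many scales, but its total is fixed. Section 4 characterizes the smooth logarithmic means that spread it successfully (Theorem 2) and gives the optimal bias (Theorem 3). The noise is included in Section 5 (Theorem 4). Two technical lemmas are proved in the Appendix.

## 2. Notation, Assumptions and Summation Methods

Throughout, $d\ge2$. We write $\widetilde f(t):=\int e^{i\langle t,x\rangle}f(x)dx$, $(f,a):=\int fa$, and $\chi:=1_{[-1,1]^d}$. The letters $c,C$ denote positive constants that may change between occurrences.

For bounded $f$ with lower and upper semicontinuous envelopes $\underline f$ and $\overline f$, the extended graph is $\Gamma_f:=\{(x,\xi):\underline f(x)\le\xi\le\overline f(x)\}$. The Hausdorff distance between $\Gamma_{f_1}$ and $\Gamma_{f_2}$ is denoted by $d_{\mathcal H}(f_1,f_2)$. We use the signal class of [4].

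**Definition:** A bounded integrable $\theta$ belongs to $\mathfrak D$ if, for some closed nondegenerate simplex and some constant, each point of $\mathbb R^d$ lies in a congruent copy of the simplex on which $\theta$ is Lipschitz with that constant.

The following lemma is the usual argument for positive kernels (cf. [13]).

**Lemma 1:** *Let $\theta\in\mathfrak D$ and let $h>0$ be small. If $f$ is continuous and*

$$\inf_{x+[-h,h]^d}\theta-\varepsilon\le f(x)\le\sup_{x+[-h,h]^d}\theta+\varepsilon\quad\text{for all }x,$$

*then $d_{\mathcal H}(f,\theta)\le\varepsilon+Ch$, where $C$ depends only on $\theta$.*

**Proof:** Let $\xi$ lie between the infimum and supremum of $\theta$ on a closed cube. The closed sets $\{\underline\theta\le\xi\}$ and $\{\overline\theta\ge\xi\}$ cover the cube and both meet it, so they intersect there. Hence each $(x,f(x))$ is within $\varepsilon+h\sqrt d$ of $\Gamma_\theta$.

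Conversely, let $(x,\xi)\in\Gamma_\theta$. Within distance $h$ of $x$ there is a point where $\theta\le\xi+h$. The simplex of that point contains a cube $y+[-h,h]^d$ with $\|y-x\|\le Ch$, and so $f(y)\le\xi+\varepsilon+Ch$. Likewise $f(y')\ge\xi-\varepsilon-Ch$ for some $y'$ with $\|y'-x\|\le Ch$. Now apply the intermediate value theorem on the segment from $y$ to $y'$. $\square$

**Basic assumptions:** We have $w(x)=\prod_kw_k(x_k)$ with real $w_k\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$, normalized so that $|\widetilde w_k|\le1$. For certain $\nu_k>0$,

$$(1+t^2)^{\nu_k}|\widetilde w_k(t)|^2=p_k(t)+\varrho_k(t)\ge c,\qquad t\in\mathbb R.\tag{2.1}$$

Here $p_k$ is a finite real linear combination of cosines with arbitrary real frequencies, and $\varrho_k$ lies in the Sobolev space $H^1(\mathbb R)$. We number the coordinates so that

$$\nu_1=\min_k\nu_k,\qquad\nu_2=\max_k\nu_k,$$

and put $\nu:=\sum_k\nu_k$.

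Since $\varrho_k$ vanishes at infinity and $p_k$ is almost periodic, also $p_k\ge c$. Define

$$\ell_k(t):=-\log|\widetilde w_k(t)|^2=2\nu_k\log\max(1,|t|)+\mathcal O(1),\qquad\ell(t):=\sum_k\ell_k(t_k).\tag{2.2}$$

Then $R$ has Fourier multiplier $e^{-\ell}$, and its spectral projection $P_u:=1_{[e^{-u},1]}(R)$ has multiplier $1\{\ell\le u\}$.

A *summation method* is a function $G(u)=m([u,\infty))$, $u\geq0$, where $m$ is a finite signed measure on $[0,\infty)$ and

$$\Lambda(G):=\sup_{u\ge0}e^u|G(u)|<\infty .$$

Its filter is $g(\lambda):=G(\log(1/\lambda))/\lambda$, so that $\Lambda(G)=\sup|g|$. Without noise it returns the continuous function

$$\theta_G:=g(R)R\theta=\int P_u\theta\,dm(u),\qquad\widetilde{\theta_G}=G(\ell)\widetilde\theta.\tag{2.3}$$

We fix $V\ge1$ and let $\mathcal G_V$ consist of the methods for which $m$ has total variation at most $V$. This is the customary Toeplitz condition. Constants may depend on $w$ and $V$.

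A sequence $G_j\in\mathcal G_V$ with measures $m_j$ is called *concentrated* if $G_j(0)\to1$ and, for some $u_j\to\infty$,

$$\lim_{y\to\infty}\limsup_{j\to\infty}|m_j|\{u:|u-u_j|>y\}=0.\tag{2.4}$$

The classical filters are concentrated. With $\alpha=e^{-u_j}$, this is immediate when $\lambda g(\lambda)$ equals

$$1\{\lambda\ge\alpha\},\qquad\big((1-(\alpha/\lambda)^a)^+\big)^b,\qquad\frac{\lambda}{\lambda+\alpha},\qquad\text{or}\qquad1-(1-\lambda)^{\lceil1/\alpha\rceil},$$

for fixed $a,b>0$. These are the cut-off, its Cesàro–Riesz means, and the Tikhonov and Landweber filters.

**Example:** For the blur in Equation (1.4),

$$\widetilde\varphi(t)=\frac{1-\cos(t-1)}{(t-1)^2}+\frac{1-\cos(t+1)}{(t+1)^2}>0.$$

Thus $(1+t^2)\widetilde\varphi(t)$ equals $2-2\cos1\cos t$ plus a smooth remainder which, together with its derivative, is $\mathcal O(1/|t|)$. Squaring gives Equation (2.1) with $\nu_1=\nu_2=2$.

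## 3. Behavior of Summation Methods Near a Corner

For a real even Schwartz function $a$ on $\mathbb R$, let $\mu_k[a]$ be the image under $\ell_k$ of the signed measure $\frac{\sin t}{\pi t}\widetilde a(t)dt$. Its total mass is $\int_{-1}^1a$. Parseval's formula gives

$$(P_u\chi,a_1\otimes\cdots\otimes a_d)=(\mu_1[a_1]*\cdots*\mu_d[a_d])(-\infty,u].\tag{3.1}$$

Fix a smooth even probability density $\psi$ supported in $[-\frac12,\frac12]$. By Equation (2.2), $\mu_k[\psi]$ has mass 1 and its variation has exponentially decreasing tails. Let $\psi_\circ(x_3,\dots,x_d):=\prod_{k\ge3}\psi(x_k)$; this factor is absent if $d=2$.

To look just outside the edges we use, for $0<\delta\le\frac14$, the probability density

$$a_\delta(x):=\frac1{2\delta}\psi\Big(\frac{|x|-1-2\delta}{\delta}\Big),\qquad\widetilde a_\delta(t)=\cos((1+2\delta)t)\,\widetilde\psi(\delta t).$$

It is supported in $1+\delta\le|x|\le1+3\delta$. We have $\mu_k[a_\delta]=\frac12(\alpha_{k,\delta}-\kappa_{k,\delta})$, where $\alpha_{k,\delta}$ and $\kappa_{k,\delta}$ are the images under $\ell_k$ of

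$$\frac{\sin2t\,\cos2\delta t}{\pi t}\widetilde\psi(\delta t)dt\qquad\text{and}\qquad\frac{(1-\cos2t)\sin2\delta t}{\pi t}\widetilde\psi(\delta t)dt.\tag{3.2}$$

The first measure has mass 1 by Parseval's formula. So has the second, because $\mu_k[a_\delta]$ has mass 0. The next lemma is proved in the Appendix.

**Lemma 2:** *Put $B_k:=2\nu_k\log(1/\delta)$. There are constants $c,C$ and a bounded function $\eta$ decreasing to $0$, all independent of $\delta$, such that for $y,u\ge0$,*

$$|\kappa_{k,\delta}|\{v:|v-B_k|\ge y\}\le Ce^{-cy},\qquad|\alpha_{k,\delta}(u,\infty)|\le\min\{\eta(u),Ce^{-c(u-B_k)}\}.$$

From now on $B:=2\nu_2\log(1/\delta)$. Let $W_\delta$ be the distribution function of $\mu_2[a_\delta]*\mu_3[\psi]*\cdots*\mu_d[\psi]$, a finite signed measure of mass 0. Then

$$\big|W_\delta(u)-\tfrac121_{[0,B)}(u)\big|\le\eta(u)1_{[0,B]}(u)+Ce^{-c|u-B|},\qquad u\in\mathbb R.\tag{3.3}$$

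For $d=2$ this follows directly from Lemma 2. Convolution with a measure on $[0,\infty)$ of mass 1 and exponential tails preserves such an estimate, with new $\eta,c,C$.

Let $G_j$ be concentrated. Fix $\delta$, and for large $j$ define $\delta_j$ by $2\nu_1\log(1/\delta_j)=u_j-B/2$. The function $D_j:=a_{\delta_j}\otimes a_\delta\otimes\psi_\circ$ is a probability density, and by Equation (3.1),

$$(P_u\chi,D_j)=\frac12\int\alpha_{1,\delta_j}(-\infty,u-v]\,dW_\delta(v)-\frac12\int W_\delta(u-v)\,d\kappa_{1,\delta_j}(v).\tag{3.4}$$

We integrate this with respect to $m_j$. For fixed $\delta$ the first term is bounded, and it tends to 0 as $u\to\infty$, uniformly in $j$. This follows from Lemma 2 and dominated convergence, because $dW_\delta$ has mass 0. Its integral therefore tends to 0 as $j\to\infty$.

In the second term write $u-v=B/2+y$. By Equation (2.4) and Lemma 2, the images of $m_j\otimes\kappa_{1,\delta_j}$ under $(u,v)\mapsto y$ have mass tending to 1. Their variations are bounded and asymptotically tight, with bounds independent of $\delta$. By Equation (3.3), $W_\delta(B/2+y)\to\frac12$ as $\delta\to0$, boundedly and locally uniformly in $y$. Consequently

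$$\lim_{\delta\to0}\limsup_{j\to\infty}\big|(\chi_{G_j},D_j)+\tfrac14\big|=0.$$

Since $D_j$ is a probability density, we have obtained our first result.

**Theorem 1:** *Under the basic assumptions, every concentrated sequence of summation methods satisfies*

$$\limsup_{j\to\infty}\ \inf_x\chi_{G_j}(x)\le-\tfrac14,\qquad\text{and hence}\qquad\liminf_{j\to\infty}d_{\mathcal H}(\chi_{G_j},\chi)\ge\tfrac14.$$

To treat arbitrary methods we need a test function that adds up the contrast across an edge over many scales. Let $\omega$ be smooth, even and nonincreasing on $[0,\infty)$, with $\omega=1$ on $[0,1]$ and $\omega=0$ on $[2,\infty)$. For $L\ge0$ and $T:=e^{L/(2\nu_k)}$, define the Schwartz function $b_{k,L}$ by

$$\widetilde b_{k,L}(t):=2\pi\nu_k\sin|t|\,\{\omega(t/T)-\omega(t)\}.\tag{3.5}$$

The function $H(x):=\frac1\pi\int_0^\infty\omega(t)\sin tx\,dt$ is bounded and equals $\frac1{\pi x}+\mathcal O(x^{-2})$. With $H_T(x):=TH(Tx)-H(x)$ we have

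$$b_{k,L}(x)=\pi\nu_k\{H_T(1+x)+H_T(1-x)\}.$$

Now $H_T$ is $\mathcal O(T)$ everywhere, equals $\frac1{\pi x}+\mathcal O(1+\frac1{Tx^2})$ for $1/T\le|x|\le1$, and is $\mathcal O(x^{-2})$ for $|x|\ge1$. Therefore

$$\|b_{k,L}\|_1\le2L+C,\qquad\|b_{k,L}\|_\infty\le CT,\qquad\int_{|x|>2}|b_{k,L}|\le C.\tag{3.6}$$

The measure $\mu_k[b_{k,L}]$ is the image of $2\nu_k|t|^{-1}\sin^2t\,\{\omega(t/T)-\omega(t)\}dt$, and so is nonnegative. By Equation (2.2),

$$\mu_k[b_{k,L}](-\infty,u]=\min(u^+,L)+\mathcal O(1),\tag{3.7}$$

uniformly in $u$ and $L$. In particular, intervals of length 1 have bounded mass. Put

$$A_{L,\delta}:=b_{1,L}\otimes a_\delta\otimes\psi_\circ,\qquad A'_\delta:=\psi\otimes b_{2,B}\otimes\psi_\circ.$$

The suprema of the right-hand side of Equation (3.3) over the intervals $[j,j+1]$, $j\in\mathbb Z$, have sum $o(B)$ as $\delta\to0$. Equations (3.1), (3.3) and (3.7) thus give, uniformly in $u,L\ge0$,

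$$2(P_u\chi,A_{L,\delta})=\int_0^u\big(1_{[0,B]}-1_{[L,L+B]}\big)+o(B),\qquad(P_u\chi,A'_\delta)=\int_0^u1_{[0,B]}+\mathcal O(1).$$

Moreover $(\chi,A_{L,\delta})=0$ by disjointness of supports, and $(\chi,A'_\delta)=B+\mathcal O(1)$ by letting $u\to\infty$. Define

$$S_{L,\delta}(f):=(f-\chi,\,2A_{L,\delta}-A'_\delta).$$

On integrating with respect to $m$, the two terms $\int_0^BG$ cancel. We arrive at the identity

$$S_{L,\delta}(\chi_G)=B-\int_L^{L+B}G(u)\,du+o(B),\qquad\delta\to0,\tag{3.8}$$

uniformly in $L\ge0$ and $G\in\mathcal G_V$. As in Frullani's classical integral, the shape of the filter below the level $L$ has disappeared from the result.

On the other hand, for continuous $f$,

$$d_{\mathcal H}(f,\chi)<\delta\quad\text{implies}\quad|S_{L,\delta}(f)|\le4L\delta+C.\tag{3.9}$$

Indeed, then $|f-\chi|\le2$ everywhere, and $|f-\chi|\le\delta$ at distance at least $\delta$ from the boundary of the cube. The latter bound applies on the support of $A_{L,\delta}$, which contributes at most $2\delta(2L+C)$. For $A'_\delta$, the region $||x_2|-1|\ge\delta$ contributes at most $\delta(2B+C)$. The remaining region contributes $\mathcal O(1)$, because $\|b_{2,B}\|_\infty\le C/\delta$.

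Suppose now that $\Lambda(G)\le\Lambda$ and take $L=\log\Lambda$. The integral in Equation (3.8) is then at most 1 in absolute value. Let $\delta=c_0(\log L)/L$ with $0<c_0<\nu_2/2$. Then $B\sim2\nu_2\log L$, whereas $4L\delta=4c_0\log L$. For large $\Lambda$, Equations (3.8) and (3.9) exclude $d_{\mathcal H}(\chi_G,\chi)<\delta$. Hence

$$\mathcal E(\Lambda):=\inf_{G\in\mathcal G_V,\ \Lambda(G)\le\Lambda}d_{\mathcal H}(\chi_G,\chi)\ \ge\ \Big(\frac{\nu_2}2-o(1)\Big)\frac{\log\log\Lambda}{\log\Lambda},\qquad\Lambda\to\infty.\tag{3.10}$$

## 4. Construction and Properties of Logarithmic Means

Theorem 1 shows that the cut-off level must be averaged over a long range. By a *profile* we mean the restriction to $[0,\infty)$ of a real function $F\in C_c^\infty(\mathbb R)$ with $F(0)=1$. Its *logarithmic means* are the methods

$$G_N(u):=F(u/N),\qquad N\to\infty.$$

Their kernels have an explicit approximation. For $x\in[-1,1]^d$ let

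$$K_N(x):=(-1)^dF^{(d)}\Big(\frac1N\sum_k2\nu_k\log\frac1{|x_k|}\Big)\prod_k\frac{\nu_k}{N|x_k|},\tag{4.1}$$

and let $K_N=0$ elsewhere. Substituting $u_k=2\nu_kN^{-1}\log(1/|x_k|)$ and integrating $d$ times, we find

$$\int K_N(x)\prod_k1\{|x_k|<e^{-v_k/(2\nu_k)}\}\,dx=G_N(v_1+\dots+v_d),\qquad v_k\ge0.\tag{4.2}$$

The following estimate is proved in the Appendix.

**Lemma 3:** *For each profile there is a $C$ such that $\|\theta_{G_N}-K_N*\theta\|_\infty\le C\|\theta\|_\infty/N$ for all large $N$ and all bounded integrable $\theta$.*

A profile is called *$d$-monotone* if $(-1)^dF^{(d)}\ge0$ on $[0,\infty)$. By Taylor's formula it is then a mixture of the Riesz profiles $((1-u/s)^+)^{d-1}$ (Williamson [15]), so that $G_N\in\mathcal G_1$. Conversely, any smooth mixing density with compact support in $(0,\infty)$ gives such a profile. The measure in Equation (4.2) is then, in the variables $u_k$, one of the distributions underlying Archimedean copulas (McNeil and Nešlehová [11]).

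If $F$ is $d$-monotone, $K_N$ is a probability density. Its mass outside $[-1/N,1/N]^d$ is $1-F(2\nu N^{-1}\log N)=\mathcal O(N^{-1}\log N)$. Lemmas 1 and 3 yield

$$d_{\mathcal H}(\theta_{G_N},\theta)=\mathcal O\Big(\frac{\log N}N\Big)\quad\text{for every }\theta\in\mathfrak D.\tag{4.3}$$

Suppose instead that $(-1)^dF^{(d)}<0$ on $[2\nu s,2\nu s']$, where $0<s<s'$. We must detect the negative part of $K_N$ with a single signal that satisfies the geometric condition in $\mathfrak D$. Write $x=(x',x_d)$ and $x_{\min}:=\min_{k<d}x_k$. Put $N_j:=j!$ and $I_j:=[e^{-s'N_j},e^{-sN_j}]^{d-1}$. For small $\varepsilon>0$ define the $\varepsilon$-Lipschitz function

$$f(x'):=\varepsilon\min\Big\{x_{\min}^+,\ \inf_j\big[e^{-s'N_j}+\operatorname{dist}(x',I_j)\big]\Big\},$$

and the set

$$\Omega:=\{x:x'\in[0,1]^{d-1},\ f(x')\le x_d\le f(x')+x_{\min}\}.$$

This is the image of the convex polytope $\Pi:=\{x:0\le x_d\le x_k\le1\text{ for }k<d\}$ under the shear $x\mapsto(x',x_d+f(x'))$.

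Since $\Pi$ is compact and convex with nonempty interior, there is a $\gamma\in(0,\frac12)$ with the following property. For each $p\in\mathbb R^d$ there is a unit vector $e$ such that $1_\Pi$ is constant on the cone

$$\{p+r(e+v):0\le r\le\gamma,\ \|v\|\le2\gamma\}.$$

If $2\varepsilon\le\gamma$, the image of this cone under the shear contains the corresponding cone with $\|v\|\le\gamma$ and apex at the image of $p$. These smaller cones are congruent, and each contains a simplex with a vertex at its apex. Hence $1_\Omega\in\mathfrak D$.

Fix $y\in(0,\infty)^d$ with coordinates different from each other and from $s,s'$, and let $x_k=e^{-N_jy_k}$. For large $j$, all terms with index other than $j$ in the infimum defining $f(x')$ are at least $x_{\min}/2$. There are two cases.

- If $y_k\notin[s,s']$ for some $k<d$, the term with index $j$ is also at least $x_{\min}/2$. Then $f(x')$ is comparable to $x_{\min}$. As $x_d/x_{\min}$ tends to 0 or $\infty$, eventually $x\notin\Omega$.
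- Otherwise $f(x')=\varepsilon e^{-s'N_j}$ for large $j$. Then eventually $x\in\Omega$ if and only if $\max_{k<d}y_k<y_d<s'$.

By dominated convergence,

$$(K_{N_j}*1_\Omega)(0)\to\nu_1\cdots\nu_d\int_{\{s<y_k<y_d<s'\text{ for all }k<d\}}(-1)^dF^{(d)}\Big(2\sum_k\nu_ky_k\Big)dy<0.$$

By Lemma 3 the reconstructions of $1_\Omega$ undershoot by a fixed amount along $N_j$. We have proved the following characterization.

**Theorem 2:** *Under the basic assumptions, the logarithmic means of a profile $F$ satisfy $d_{\mathcal H}(\theta_{G_N},\theta)\to0$ for every $\theta\in\mathfrak D$ if and only if $F$ is $d$-monotone. In that case Equation (4.3) holds.*

A $d$-monotone profile supported in $[0,1]$ has $\Lambda(G_N)\le e^N$, so the order in Equation (3.10) is attained. For $d=2$ the constant can be attained as well, by combining two logarithmic means in the manner of de la Vallée Poussin.

Fix $0<\varepsilon<1$ and a convex profile with $F(u)=1-u$ for $u\le1-\varepsilon$ and $F(u)=0$ for $u\ge1+\varepsilon$. Put

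$$N':=\frac{2\nu_2\log N}{1-\varepsilon},\qquad\beta:=\frac{N'}{N-N'},\qquad G:=(1+\beta)G_N-\beta G_{N'}.$$

By convexity of $F$, the function $G$ is nonincreasing. It equals 1 on $[0,2\nu_2\log N]$ and vanishes beyond $(1+\varepsilon)N$. Thus $G\in\mathcal G_1$ and $\Lambda(G)\le e^{(1+\varepsilon)N}$. With $K:=(1+\beta)K_N-\beta K_{N'}$, Lemma 3 gives $\|\chi_G-K*\chi\|_\infty\le C/N$.

For $x\in\mathbb R^2$ let $\delta_k:=||x_k|-1|$ and $v_k:=2\nu_k\log^+(1/\delta_k)\in[0,\infty]$. Set

$$g_1:=1-G(v_1),\qquad g_2:=1-G(v_2),\qquad g_{12}:=1-G(v_1+v_2).$$

Since $1-F$ is subadditive and nondecreasing with values in $[0,1]$,

$$0\le g_1,g_2\le g_{12}\le1,\qquad g_{12}\le g_1+g_2+\beta.\tag{4.4}$$

For almost all $|y_k|\le1$, the mean of $1_{[-1,1]}(x_k-y_k)$ and $1_{[-1,1]}(x_k+y_k)$ is $\frac12(1\pm1\{|y_k|<\delta_k\})$, with the plus sign exactly when $|x_k|\le1$. Since $K$ is even in each variable, Equation (4.2) gives

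$$(K*\chi)(x)=\begin{cases}1-\frac14(g_1+g_2+g_{12}),&|x_1|\le1,\ |x_2|\le1,\\[2pt]\frac14(g_{12}-g_1+g_2),&|x_1|\le1,\ |x_2|>1,\\[2pt]\frac14(g_1+g_2-g_{12}),&|x_1|>1,\ |x_2|>1,\end{cases}$$

and symmetrically in the remaining case.

By Equation (4.4), $-\beta/4\le K*\chi\le1$ everywhere. Also $g_k=0$ when $\delta_k\ge1/N$. Hence $|(K*\chi)(x)-\chi(x)|\le\beta/4$ whenever $\chi$ is constant on $x+[-1/N,1/N]^2$. Lemma 1 now shows that

$$d_{\mathcal H}(\chi_G,\chi)\le\frac\beta4+\frac CN=\Big(\frac{\nu_2}{2(1-\varepsilon)}+o(1)\Big)\frac{\log N}N.\tag{4.5}$$

Taking $(1+\varepsilon)N=\log\Lambda$ and then letting $\varepsilon\to0$, we obtain the optimal bias.

**Theorem 3:** *Under the basic assumptions, for each fixed $V\ge1$, the quantity $\mathcal E(\Lambda)$ in Equation (3.10) is of exact order $\log\log\Lambda/\log\Lambda$ as $\Lambda\to\infty$. If $d=2$, then*

$$\mathcal E(\Lambda)\sim\frac{\nu_2}2\,\frac{\log\log\Lambda}{\log\Lambda}.$$

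## 5. The Best Speed of Convergence in the Hausdorff Metric

We return to the observations in Equation (1.1), in the setting of [4, Section 4].

**Further assumptions:** Both $w$ and $\theta$ are supported in $[-\sigma,\sigma]^d$, where $\sigma\ge1$. The design is uniform on $Q:=[-2\sigma,2\sigma]^d$. The error $E$ is bounded and independent of $Z$, with mean 0 and positive variance.

The unbiased estimator of $q$ is $\widehat q=|Q|n^{-1}\sum_iY_iw^*(\cdot-Z_i)$. Hence

$$\widehat\theta_G:=g(R)\widehat q=\frac{|Q|}n\sum_{i=1}^nY_i\Psi(\cdot-Z_i),\qquad\widetilde\Psi:=\frac{G(\ell)}{\widetilde w},\tag{5.1}$$

and $\mathbb E\widehat\theta_G=\Psi*w*\theta=\theta_G$. So that the estimators are bounded and continuous, we consider the class $\mathcal G_V^0$ of those $G\in\mathcal G_V$ for which $\widetilde\Psi\in L^1$. If $\nu_1>1$ this is all of $\mathcal G_V$, because $|\widetilde\Psi|\le\Lambda(G)|\widetilde w|$. Put

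$$r_n:=\frac{\log\log n}{\log n},\qquad\gamma_*:=\frac{2\nu_1}{2\nu_1+1},\qquad c_*:=\frac{\nu_2}{2\gamma_*}.$$

We first bound the stochastic error. Let $G\in\mathcal G_1$ vanish beyond $\gamma\log n$, where $0<\gamma<\gamma_*$. Choose $s>1/(2\nu_1)$ such that $\gamma(1+s)=1-2a$ with $a>0$. As $\int e^{-s\ell}<\infty$, we have $\|\Psi\|_2^2+\|\Psi\|_\infty\le Cn^{1-2a}$.

Rosenthal's inequality [12] states that, for independent centered $X_i$ and $p\ge2$,

$$\mathbb E\Big|\sum X_i\Big|^p\le C_p\Big\{\Big(\sum\mathbb EX_i^2\Big)^{p/2}+\sum\mathbb E|X_i|^p\Big\}.$$

Applying it at each $x$ and integrating, we obtain

$$\mathbb E\|\widehat\theta_G-\theta_G\|_p^p\le C_p\Big\{\Big(\frac{\|\Psi\|_2^2}n\Big)^{p/2}+\Big(\frac{\|\Psi\|_\infty}n\Big)^{p-2}\frac{\|\Psi\|_2^2}n\Big\}\le C_pn^{-ap}.$$

The spectrum of $\widehat\theta_G-\theta_G$ lies in $[-Cn,Cn]^d$. Convolving with a dilated Schwartz function that reproduces these frequencies, and using Hölder's inequality, gives $\mathbb E\|\widehat\theta_G-\theta_G\|_\infty^p\le C_pn^{d-ap}$. For large $p$, the Borel–Cantelli lemma applies, and

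$$\|\widehat\theta_G-\theta_G\|_\infty=\mathcal O(n^{-a/2})\quad\text{in mean and almost surely.}\tag{5.2}$$

Since $d_{\mathcal H}(\widehat\theta_G,\theta)\le\|\widehat\theta_G-\theta_G\|_\infty+d_{\mathcal H}(\theta_G,\theta)$, Equation (4.3) yields the rate $r_n$. For $d=2$ and $\theta=\chi$, use Equation (4.5) with $(1+\varepsilon)N=\gamma\log n$. Letting $\varepsilon\to0$ and $\gamma\uparrow\gamma_*$ gives the constant $c_*$.

For the lower bound let $\theta=\chi$. It suffices to consider $G\in\mathcal G_V^0$ with $\mathbb E\,d_{\mathcal H}(\widehat\theta_G,\chi)\le1$. All estimates below are uniform in such $G$.

We begin by bounding $\Psi$. We have $\mathbb E\|\widehat\theta_G\|_\infty\le2$. Subtracting the conditional expectation given the design shows that

$$\zeta:=\frac{|Q|}n\sum_iE_i\Psi(\cdot-Z_i)$$

satisfies $\mathbb E\|\zeta\|_\infty\le4$. Conditioning on $(E_1,Z_1)$ and using Jensen's inequality gives $\|\Psi\|_\infty\le Cn$. The summands of $\zeta(x)$ are therefore bounded. With $v:=\mathbb E\zeta(x)^2$, it follows that $\mathbb E\zeta(x)^4\le3v^2+Cv$. Hölder's inequality $v^3\le(\mathbb E|\zeta(x)|)^2\,\mathbb E\zeta(x)^4$ forces $v\le C$, which means

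$$\sup_x\int_Q\Psi(x-z)^2dz\le Cn.\tag{5.3}$$

Next we bound the variance of $S_{L,\delta}(\widehat\theta_G)$. Split $A:=2A_{L,\delta}-A'_\delta$ into its restriction $A_1$ to $[-2,2]^d$ and the remainder $A_2$. Equations (3.5) and (3.6) give $\|\widetilde A\|_\infty+\|A_2\|_1\le C$, whence $\|\widetilde A_1\|_\infty\le C$. We claim that

$$\operatorname{Var}S_{L,\delta}(\widehat\theta_G)\le\frac Cn\int_Q\big(\Psi(\cdot-z),A\big)^2dz\le C.\tag{5.4}$$

The contribution of $A_1$ involves $\Psi$ only on a fixed cube, and is bounded by Plancherel's theorem and Equation (5.3). That of $A_2$ is bounded by Minkowski's inequality and Equation (5.3).

It remains to control the integral in Equation (3.8). Take $L=\gamma_*\log n$ and $L_j:=L+2\nu_1j\log2$, $j\geq0$. The associated frequencies are $T_j=2^jn^{1/(2\nu_1+1)}$. Fix an integer $J>\nu_1+\frac12$, and let $\Delta_j$ be the $J$-th difference in $x_1$ with step $1/T_j$.

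The function $\operatorname{sgn}(s)\{\omega(s/2)-\omega(s)\}/(e^{is}-1)^J$ is smooth and supported in $1\le|s|\le4$. Hence $b_{1,L_{j+1}}-b_{1,L_j}$ is a $J$-th difference, with step $1/T_j$, of a function of bounded $L^1$-norm. Since $w*\chi$ has compact support, Equation (5.3) gives

$$|(\chi_G,A_{L_{j+1},\delta}-A_{L_j,\delta})|\le C\|\Psi*\Delta_j(w*\chi)\|_\infty\le C\sqrt n\,\|\Delta_j(w*\chi)\|_2.$$

By Equation (2.1),

$$\|\Delta_j(w*\chi)\|_2^2\le C\int\min(1,|t|/T_j)^{2J}(1+|t|)^{-2\nu_1-2}dt\le CT_j^{-2\nu_1-1}.$$

Summing the geometric series, we get $|S_{L_j,\delta}(\chi_G)-S_{L,\delta}(\chi_G)|\le C$ for all $j$. Now apply Equation (3.8) at $L_j$ and let $j\to\infty$. Since $G$ tends to 0 at infinity,

$$\mathbb E\,S_{L,\delta}(\widehat\theta_G)=S_{L,\delta}(\chi_G)=B+o(B).\tag{5.5}$$

Finally choose $\delta=c_0r_n$ with $0<c_0<c_*$. Then $B\sim2\nu_2\log\log n$ and $4L\delta/B\to c_0/c_*<1$. By Equations (3.9), (5.4), (5.5) and Chebyshev's inequality,

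$$\mathbb P\{d_{\mathcal H}(\widehat\theta_G,\chi)<c_0r_n\}=\mathcal O(B^{-2})\to0.$$

Together with the upper bounds, this establishes the principal theorem.

**Theorem 4:** *Let the assumptions of Sections 2 and 5 hold, and fix $V\ge1$.*

*(i) Let $F$ be a $d$-monotone profile supported in $[0,1]$, and let $N=\gamma\log n$ with $0<\gamma<\gamma_*$. For every $\theta\in\mathfrak D$ supported in $[-\sigma,\sigma]^d$, we have $d_{\mathcal H}(\widehat\theta_{G_N},\theta)=\mathcal O(r_n)$ in mean and almost surely.*

*(ii) For $\theta=\chi$, as $n\to\infty$,*

$$\Big(\frac{\nu_2(2\nu_1+1)}{4\nu_1}-o(1)\Big)\frac{\log\log n}{\log n}\ \le\ \inf_{G\in\mathcal G_V^0}\mathbb E\,d_{\mathcal H}(\widehat\theta_G,\chi)\ \le\ C\,\frac{\log\log n}{\log n}.$$

*If $d=2$, the lower bound is asymptotically an equality.*

**Example:** For the blur in Equation (1.4) we have $\nu_1=\nu_2=2$, so $\mathcal G_V^0=\mathcal G_V$ and $c_*=\frac54$. This is Equation (1.5). Moreover $\mathbb E\,d_{\mathcal H}(\widehat\theta_G,\chi)\ge-\inf_x\chi_G(x)$. By Theorem 1, the classical filters therefore have risk at least $\frac14-o(1)$ for every nonrandom sequence of parameters $\alpha_n\to0$.

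**Remarks:** The effect requires more than one variable. For $w_1(x)=e^{-x}1_{(0,\infty)}(x)$ on the line, Tikhonov's method has the multiplier $1/(1+\alpha+\alpha t^2)$. Its kernel is positive with mass below 1, and there is no overshooting. For the product of two copies of the same blur, Theorem 1 applies.

The slow rate is due to the restriction to functions of $R$. Under the same assumptions, the estimator of [4] converges almost surely at the rate $n^{-1/(4\nu+4d+2)}\sqrt{\log n}$. Its use of a frequency geometry other than that of $R$ is thus as important as its use of Cesàro means.

We have not treated filters with unbounded total variation, and Theorem 4 does not cover filters chosen from the data, such as conjugate gradients. Theorem 2 concerns smooth profiles only. The exact constant for $d\ge3$ is left open.

## Appendix

**Proof of Lemma 2:** With $s=\delta t$, Equation (2.2) gives $|\ell_k(t)-B_k|\le2\nu_k|\log|s||+C$. In the variable $s$, the second density in Equation (3.2) is bounded by $C|\widetilde\psi(s)|$. This proves the estimate for $\kappa_{k,\delta}$. The first density is bounded by $|\widetilde\psi(s)|/|s|$, which proves the exponential estimate for $\alpha_{k,\delta}(u,\infty)$ when $u\ge B_k$.

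For bounded $u$, the quantity $\alpha_{k,\delta}(u,\infty)=1-\alpha_{k,\delta}[0,u]$ is bounded uniformly in $\delta$. It therefore remains to show that it tends to 0 as $u\to\infty$, uniformly in $\delta$.

Put $T=e^{u/(2\nu_k)}$. There is an $M>1$ such that, for large $u$, we have $\ell_k(Ts)\le u$ if $0\le s\le1/M$, and $\ell_k(Ts)>u$ if $s\ge M$. Thus

$$\alpha_{k,\delta}(u,\infty)=\frac2\pi\int_{1/M}^\infty1\{\ell_k(Ts)>u\}\sin(2Ts)f(s)\,ds,\qquad f(s):=\frac{\cos(2\delta Ts)\widetilde\psi(\delta Ts)}s.$$

Here $|f(s)|\le1/s$ and $|f'(s)|\le C/s^2$, whatever the value of $\delta T$. Integration by parts shows that the range $s\ge M$ contributes $\mathcal O(1/T)$. For the remaining range, integration by parts and dominated convergence reduce the claim to

$$\int_{1/M}^y1\{\ell_k(Ts)>u\}\sin(2Ts)\,ds\to0\quad\text{for each }y\in[1/M,M].\tag{A.1}$$

Uniformly on $[1/M,M]$ we have $\ell_k(Ts)-u=X_T(s)+o(1)$, where

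$$X_T(s):=2\nu_k\log s-\log p_k(Ts).$$

Let $\mathfrak M_t$ denote the mean value of an almost periodic function of $t$. For continuous $\Phi$,

$$\int_{1/M}^y\Phi(s,p_k(Ts),\sin2Ts)\,ds\to\mathfrak M_t\int_{1/M}^y\Phi(s,p_k(t),\sin2t)\,ds.\tag{A.2}$$

For polynomials this is the Riemann–Lebesgue lemma, and the general case follows by uniform approximation.

Given $\varepsilon>0$, choose continuous $\Phi_1,\Phi_2:\mathbb R\to[0,1]$ with $\Phi_1=1_{(0,\infty)}$ outside $[-\varepsilon,\varepsilon]$ and $1_{[-\varepsilon,\varepsilon]}\le\Phi_2\le1_{[-2\varepsilon,2\varepsilon]}$. For large $T$, the indicator in Equation (A.1) differs from $\Phi_1(X_T)$ by at most $\Phi_2(X_T)$. By Equation (A.2), $\int\Phi_1(X_T(s))\sin2Ts\,ds\to0$, because $p_k$ is even and an odd almost periodic function has mean 0. By the same equation, $\lim\int\Phi_2(X_T(s))ds\le C\varepsilon$. Letting $\varepsilon\to0$ proves Equation (A.1). $\square$

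**Proof of Lemma 3:** We superpose complex powers of $R$, a standard device for spectral multipliers (cf. Cowling [5]). If $f$ is the Fourier transform of a finite complex measure, let $\|f\|_{\mathcal B}$ be the total variation of that measure. This norm is submultiplicative and invariant under dilations. On the line, $\|f\|_{\mathcal B}\le C\|f\|_{H^1}$. It suffices to prove

$$\|F(\ell/N)-\widetilde K_N\|_{\mathcal B}\le C/N.\tag{A.3}$$

Let $e_z(x):=z|x|^{2z-1}1_{[-1,1]}(x)$, so that $\|e_z\|_1=|z|/\operatorname{Re}z$. We first show that

$$\|(1+t^2)^{-z}-\widetilde e_z\|_{\mathcal B}\le C|z|^2/\operatorname{Re}z,\qquad0<\operatorname{Re}z\le\tfrac14.\tag{A.4}$$

If $|z|>\frac14$, take a smooth dyadic partition of unity, rescale each piece, and use the $H^1$ bound. This gives

$$\|(1+t^2)^{-z}\|_{\mathcal B}\le C|z|\sum_{j\ge0}4^{-j\operatorname{Re}z}\le C|z|/\operatorname{Re}z,$$

which is enough.

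If $|z|\le\frac14$, Euler's beta integral shows that $(1+t^2)^{-z}$ is the Fourier transform of

$$\frac{\sin\pi z}\pi\int_1^\infty e^{-s|x|}(s^2-1)^{-z}ds.$$

Replacing $(s^2-1)^{-z}$ by $s^{-2z}$ changes this function in $L^1$ by at most

$$C|z|\int_1^\infty|(1-s^{-2})^{-z}-1|\frac{ds}s\le C|z|^2.$$

The new function has $L^1$-norm $\mathcal O(|z|)$ on $|x|>1$. On $|x|\le1$ it equals

$$\frac{\sin\pi z}\pi\Gamma(1-2z)|x|^{2z-1}+\mathcal O(|z|),$$

and the coefficient is $z+\mathcal O(|z|^2)$. This proves Equation (A.4).

Next, for some integer $J$,

$$\|(p_k+\varrho_k)^z-1\|_{\mathcal B}\le C|z|(1+|z|)^J,\qquad0<\operatorname{Re}z\le1.\tag{A.5}$$

Indeed, differentiation shows that $(p_k+\varrho_k)^z-p_k^z$ has $H^1$-norm at most $C|z|(1+|z|)$. Write $p_k(t)=P(s_1t,\dots,s_Jt)$, where $J\geq1$ and $P$ is a real trigonometric polynomial on the $J$-torus. Let $l\in C_c^\infty(\mathbb R)$ be real and agree with the logarithm on the range of $p_k$. The $C^J$-norm of $e^{zl(P)}-1$, and hence the sum of the moduli of its Fourier coefficients, is at most $C|z|(1+|z|)^J$. This bounds $\|p_k^z-1\|_{\mathcal B}$ and proves Equation (A.5).

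Now take $z=(1+iy)/N$ with $y\in\mathbb R$ and $N\ge\max(1,4\nu_2)$. We have

$$e^{-z\ell_k}=(1+t^2)^{-\nu_kz}(p_k+\varrho_k)^z,\qquad\|e_{\nu_kz}\|_1\le1+|y|.$$

Replacing the factors one at a time by means of Equations (A.4) and (A.5), we obtain

$$\Big\|e^{-z\ell}-\prod_k\widetilde e_{\nu_kz}(t_k)\Big\|_{\mathcal B}\le\frac{C(1+|y|)^{J'}}N\tag{A.6}$$

for some $J'$.

Fourier inversion of $e^uF(u)$ gives a Schwartz function $\phi$ with $F(u)=\int\phi(y)e^{-(1+iy)u}dy$. Consequently

$$F(\ell/N)=\int\phi(y)e^{-z\ell}dy,\qquad K_N(x)=\int\phi(y)\prod_ke_{\nu_kz}(x_k)\,dy,$$

where the second identity follows by differentiating the representation of $F$ a total of $d$ times. Integrating Equation (A.6) against $|\phi(y)|dy$ yields Equation (A.3). $\square$
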